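# A Necessary and Sufficient Condition for Almost Global Contraction of Generic Nonlinear Switched Systems on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when switching can create contraction in a nonlinear system whose modes may all be non-contracting. The modes are real-analytic, leave a compact domain invariant, and satisfy two Lie rank conditions that hold on an open and dense set of systems. Activation times are confined to arbitrary prescribed windows. It is proved that some signal makes the system exponentially contracting on the compact subsets of an open set of full measure if and only if two conditions on single trajectories hold. First, any two states can be steered to a common point with the same order of modes but individual activation times. Second, each infinitesimal volume element of less than full dimension can be shrunk by a signal of its own. For generic inward-pointing modes on a disc and unconstrained switching, the criterion reduces to the absence of two disjoint compact invariant sets. Under corresponding assumptions on the scalar quotients, uniform contraction is also characterized for systems with a separating family of invariant rank-one seminorms. An example shows that the exceptional set of measure zero cannot be removed in general.

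## 1. Introduction

A contracting system forgets its initial state at an exponential rate, which is the basis of many results on tracking, observers and synchronization (Lohmiller and Slotine, 1998). In a switched system, the signal can produce this property even if no mode has it. The difficulty is that the signal does not know the state, so one signal has to serve all initial states at once.

The known criteria for nonlinear modes are sufficient conditions on the Jacobians. Yin et al. (2023) combine mode-dependent Lyapunov functions with dwell and leave times, and Zuyev and Benner (2026) treat periodic switching through matrix inequalities. Baum et al. (2025) handle the case of only non-contracting modes with a separating family of seminorms. They need kernels that are invariant under all modes and a balance between contraction and expansion rates, and they name the invariance requirement as the restriction to be overcome. For discrete-time modes with several stable fixed points, Ashwin and Ceni (2023) bound the number of stable responses to slow switching, and leave periodic and chaotic attractors open.

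The closest exact result concerns random systems. Extending work of Baxendale (1991), Newman (2018) shows that a given memoryless random system on a compact space synchronizes stably if and only if it has a unique minimal set, this set carries stable trajectories, and any two of its points can be moved closer by a common input. For a switched system, the last two properties are the ones that have to be established. Simultaneous steering of several states is generically possible if the vector fields can be run backwards (Agrachev and Sarychev, 2020), but modes cannot be reversed.

The present paper gives a necessary and sufficient condition for analytic modes on a compact invariant domain, under generic rank conditions and up to a null set of initial states. The modes may be multistable, oscillating or chaotic, and no invariant subspace or metric has to be found. The condition involves only single trajectories and their linearizations. The main step shows that activation times tailored to two individual states can be replaced by activation times common to both. It uses a continuous form of a clique argument from the proof of the road coloring theorem (Trahtman, 2009).

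Sec. 2 states the problem and proves that the rank conditions are generic. Sec. 3 contains the characterization (Theorem 1), its form for unconstrained switching (Corollary 1), and its consequence for separating families (Theorem 2). Sec. 4 gives examples, and Sec. 5 concludes.

## 2. Problem Description

Consider the switched system

$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(0)\in\mathcal D,\qquad \sigma(t)\in\{1,\dots,M\},\quad M\ge 2. \tag{1}$$

The set $\mathcal D\subset\mathbb R^n$ is nonempty, compact and forward invariant for every mode, and the $f_q$ are real-analytic near $\mathcal D$. After a cut-off away from $\mathcal D$, they are smooth on $\mathbb R^n$ with a common Lipschitz constant $L$.

Each mode has a prescribed window $(\underline\tau_q,\overline\tau_q)$, with dwell time $\underline\tau_q\ge 0$ and leave time $\overline\tau_q\in(\underline\tau_q,\infty]$. A signal is *admissible* if its switching instants form a sequence tending to infinity and the length of each activation lies in the window of the active mode. *Free switching* means that all windows are $(0,\infty)$.

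**Definition 1 (Uniform and almost global contraction).** For a given signal, (1) is *uniformly contracting on* $K\subseteq\mathcal D$ if there are $\alpha,c>0$ such that

$$\|x_a(t)-x_b(t)\|\le\alpha e^{-ct}\|x_a(0)-x_b(0)\| \tag{2}$$

for all $x_a(0),x_b(0)\in K$ and $t\ge0$. It is *almost globally contracting* if there is a relatively open $O\subseteq\mathcal D$ with $\operatorname{vol}(\mathcal D\setminus O)=0$ such that it is uniformly contracting on every compact subset of $O$.

The problem is to decide whether an almost globally contracting admissible signal exists. The null set is needed because a repelling region can exclude (2) on all of $\mathcal D$ for every signal, see Sec. 4.

### 2.1 Mathematical Preliminaries

A *word* is a finite sequence $w=((q_1,s_1),\dots,(q_m,s_m))$ with $s_j\in(\underline\tau_{q_j},\overline\tau_{q_j})$, $q_j\ne q_{j+1}$, $q_1=1$ and $q_m\neq1$. The last two requirements ensure that concatenations of words are admissible. The word $vw$ means $v$ followed by $w$.

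The *order* of $w$ is $(q_1,\dots,q_m)$, its *timing* is $(s_1,\dots,s_m)$, and its *duration* is $\sum_j s_j$. The timings of a fixed order form an open convex set. The flow of (1) along $w$ is a diffeomorphism $\Phi_w$ with Jacobian $J_w$. Words act on tuples of states componentwise, and a set is called *invariant* if every word maps it into itself.

For a matrix $X$, let $\wedge^kX$ be its matrix of $k\times k$ minors, with $\wedge^0X=1$. Then $\wedge^k(XY)=(\wedge^kX)(\wedge^kY)$, and $\|\wedge^kX\|$ is the product of the $k$ largest singular values of $X$. If $X$ has $k$ columns, this is the volume that they span.

Let $\mathcal L$ be the Lie algebra generated by $f_1,\dots,f_M$.

**Assumption 1 (Rank conditions).** For all $x\in\mathcal D$ and $y\in\mathcal D\setminus\{x\}$:

$$\Big\{\big(g(x),\tfrac{\partial g}{\partial x}(x)\big):g\in\mathcal L\Big\}=\mathbb R^n\times\mathbb R^{n\times n}, \tag{A1}$$

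$$\{(g(x),g(y)):g\in\mathcal L\}=\mathbb R^n\times\mathbb R^n. \tag{A2}$$

The following proposition uses the transversality method of Lobry (1972). For (A2), see also Agrachev and Sarychev (2020).

**Proposition 1.** Among $M$-tuples of smooth vector fields on a closed ball, those satisfying (A1) and (A2) on the whole ball are open and dense in the $C^\infty$ topology.

*Proof.* If (A1) holds, then by compactness finitely many brackets $g$ verify it, and they still do so after a small perturbation. For $y$ near $x$, the vector $(g(y)-g(x))/\|y-x\|$ is uniformly close to $\frac{\partial g}{\partial x}(x)e$, where $e=(y-x)/\|y-x\|$. Hence there is $\delta>0$ such that (A2) holds for $0<\|x-y\|<\delta$ and all nearby tuples. The remaining pairs form a compact set, which proves openness.

For density, let $(h,g)$ be one of $(f_1,f_2)$, $(f_2,f_1)$, $(f_1+f_2,f_1)$. Consider the fields $\operatorname{ad}_h^{2j}(g+P)$ for $0\le j<n^2+3n$, where $P$ ranges over the polynomial fields up to a large fixed degree. Near a point with $h\neq0$, there are coordinates in which $h=\partial_1$, and the fields become $\partial_1^{2j}(g+P)$. Their values and first derivatives are distinct partial derivatives of $g+P$.

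By Hermite interpolation, $P$ can therefore prescribe the 1-jets of these fields at one such point, or their values at two distinct such points. The data form a matrix with $n^2+3n$ columns and at most $n^2+n$ rows. The matrices without full row rank form finitely many submanifolds of codimension greater than $2n$, while the points vary in dimension at most $2n$. Thus, for almost every $P$, the rank is full at all points and pairs at which $h$ does not vanish.

Restricted to $\|h\|\ge1/m$ and $\|x-y\|\ge1/m$, this property is open. By Baire's theorem, a dense set of tuples has it for all $m$ and all three choices of $h$, and in addition has no common zero of $f_1$ and $f_2$. At each point at most one of the three fields $h$ then vanishes. For any two points, one of them is therefore nonzero at both. ∎

Since polynomial fields are dense, the same holds among analytic tuples. If the modes point strictly inwards on a smooth boundary of $\mathcal D$, small perturbations also keep $\mathcal D$ invariant.

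Let $\mathbf q^*$ be the order obtained by repeating $(1,\dots,M)$ exactly $n^2+n$ times.

**Lemma 1.** Under Assumption 1, the following holds for any windows and any $z\in\mathcal D$.

1. There are an open neighborhood $Z$ of $z$ and an open ball $U\subset\mathcal D$ such that every point of $Z$ can be steered to every point of $U$ by words of order $\mathbf q^*$ and bounded duration.
2. The pairs $(\Phi_w(z),J_w(z))$, with $w$ of order $\mathbf q^*$, form a set with nonempty interior.
3. For $y\in\mathcal D\setminus\{z\}$, the same is true for the pairs $(\Phi_w(z),\Phi_w(y))$.

Part 1 needs only $\{g(z):g\in\mathcal L\}=\mathbb R^n$.

*Proof.* The theorem of Krener (1974) is used in the following form. If the Lie algebra of a family of smooth fields on a $d$-dimensional manifold has rank $d$ at $\xi$, then there are $X_1,\dots,X_d$ in the family such that $s\mapsto e^{s_dX_d}\cdots e^{s_1X_1}\xi$ has rank $d$ at some positive $s$.

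Apply this to (1) at $z$, to (1) together with its variational equation at $(z,I)$, and to two copies of (1) at $(z,y)$. In each case $d\le n^2+n$, so the resulting sequence of modes is a subsequence of $\mathbf q^*$. The endpoint map of the order $\mathbf q^*$ thus has rank $d$ at some nonnegative timing.

This map is analytic near the nonnegative orthant, because the trajectories stay in $\mathcal D$. A nonzero minor of its derivative therefore cannot vanish on the open set of admissible timings. So the map is a submersion at an admissible timing. This gives parts 2 and 3, and the implicit function theorem gives part 1. ∎

## 3. Contraction Analysis Using Single Trajectories

The characterization consists of two conditions.

**Definition 2 (Reachability and volume conditions).**

**(R)** For all $x,y\in\mathcal D$, there are words $v,v'$ of the same order with $\Phi_v(x)=\Phi_{v'}(y)$.

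**(V)** For all $x\in\mathcal D$, $1\le k<n$ and $X\in\mathbb R^{n\times k}$, one has $\inf_w\|\wedge^k(J_w(x)X)\|=0$.

In (R), each state has its own timing. In (V), the words may depend on $x$, $k$ and $X$, and they may stretch some directions in the range of $X$. Assumption 1 is in force throughout Secs. 3.1–3.3 and in the following lemma, which is a standard property of invariant control sets (Colonius and Kliemann, 2000).

**Lemma 2.** If (R) holds, there are an open ball $U\subset\mathcal D$ and $T>0$ such that every point of $\mathcal D$ can be steered to every point of $U$ by a word of duration at most $T$.

*Proof.* By Zorn's lemma there is a minimal nonempty compact invariant set $C\subseteq\mathcal D$. Fix $z\in C$, and take $Z$ and $U$ from Lemma 1. By (R), each $x\in\mathcal D$ can be steered into $C$, and then by minimality into $Z$. Since $Z$ is open and $\mathcal D$ is compact, finitely many words suffice for all $x$. Lemma 1 completes the steering. ∎

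### 3.1 Contraction Analysis Near One Solution

The first step is to produce one stable periodic solution. The products $ghg$ below follow Bochi and Morris (2015), who use them with perturbed matrices to balance singular values. The alternative in Step 1 is related to the theory of semigroups with interior (San Martin, 1993).

**Lemma 3.** Let $\Gamma\subseteq GL_n(\mathbb R)$ be a semigroup with nonempty interior. Suppose that $\inf_{g\in\Gamma}\|\wedge^k(gX)\|=0$ for all $1\le k\le n$ and $X\in\mathbb R^{n\times k}$. Then $\|g\|<1$ for some $g\in\Gamma$.

*Proof.* Let $\ell\geq 1$ be the least index such that $\|\wedge^\ell g\|<1$ for some $g\in\Gamma$. It exists by the hypothesis for $k=n$. Suppose that $\ell\ge2$, and let $1\le k<\ell$.

*Step 1. For all $X,Y\in\mathbb R^{n\times k}$ with orthonormal columns, some $h\in\operatorname{int}\Gamma$ satisfies $\det(Y^ThX)=0$.*

Suppose not, and let $H\subset\Gamma$ be an open cube with center $h_0$. For $g\in\Gamma$ and $h,h'\in H$, the product $h'gh$ lies in $\operatorname{int}\Gamma$. Hence

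$$F(h,h')=\det(Y^Th'ghX)=\wedge^k(Y^Th')\,(\wedge^kg)\,\wedge^k(hX)$$

has constant sign on $H\times H$. Changing one entry of $h$ or $h'$ changes the matrix in the determinant by a term of rank at most one. So $F$ is affine in each entry, and the mean of $|F|$ equals $|F(h_0,h_0)|$.

The vectors $\wedge^k(hX)$, $h\in H$, span $\wedge^k\mathbb R^n$. Indeed, a linear functional that vanishes on them is a polynomial in $h$, so it vanishes for all $h$, and thus on all decomposable vectors. The same holds for the left factors. The mean of $|F|$ is therefore a norm of $\wedge^kg$. By equivalence of norms,

$$\|\wedge^kg\|\le C|F(h_0,h_0)|\le C'\|\wedge^k(gh_0X)\|\qquad\text{for all }g\in\Gamma.$$

The right side has infimum zero, which contradicts $k<\ell$.

*Step 2. These matrices $h$ can be taken from a bounded set.*

If $h$ serves $(X,Y)$, then $Q'hQ^T\in\operatorname{int}\Gamma$ serves $(QX,Q'Y)$ for all orthogonal $Q,Q'$ near $I$. These pairs fill a neighborhood of $(X,Y)$, and the set of all pairs is compact.

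*Step 3. Balancing one index.*

Let $g\in\Gamma$ have singular values $\rho_1\ge\dots\ge\rho_n$. Let $X$ and $Y$ contain its first $k$ left and right singular vectors, and choose $h$ for $(X,Y)$. Write $\wedge^kg=G_1+G_2$, where

$$G_1=\rho_1\cdots\rho_k(\wedge^kX)(\wedge^kY)^T,\qquad \|G_2\|=\rho_1\cdots\rho_{k-1}\rho_{k+1}.$$

Since $G_1(\wedge^kh)G_1=0$, one has $\|\wedge^k(ghg)\|\le3\|\wedge^kh\|\,\|G_1\|\,\|G_2\|$. With a constant independent of $g$, it follows that

$$\|\wedge^k(ghg)\|\le C\|\wedge^{k-1}g\|\,\|\wedge^{k+1}g\|,\qquad \|\wedge^j(ghg)\|\le C\|\wedge^jg\|^2\ \text{ for all } j. \tag{3}$$

*Step 4. Iteration.*

Call $(a_1,\dots,a_\ell)$ attainable if there are $C$ and $g_m\in\Gamma$ with $\|\wedge^jg_m\|\le Ce^{ma_j}$ for all $m\ge1$ and $j\le\ell$. Put $a_0=0$. Powers of one matrix give an attainable vector with $a_\ell<0$. Applying (3) to $g=g_{\lceil m/2\rceil}$ shows that a vector remains attainable when $a_k$ is replaced by $(a_{k-1}+a_{k+1})/2$.

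Make this replacement for $k=1,\dots,\ell-1$ in turn. If $E=\max_j|a_j-ja_\ell/\ell|$ beforehand, then by induction on $k$ the new deviation at $k$ is at most $(1-2^{-k})E$. Repeating the sweep gives $a_1\to a_\ell/\ell<0$. An attainable vector with $a_1<0$ contradicts $\ell\ge2$. ∎

Condition (V) omits $k=n$, because compactness supplies that case. The argument is in the spirit of the positivity of entropy production (Ruelle, 1996).

**Lemma 4.** If (R) and (V) hold, then each $p\in U$ has a word $w_0$ with $\Phi_{w_0}(p)=p$ and $\|J_{w_0}(p)\|<1$.

*Proof.* It suffices to check the hypotheses of Lemma 3 for the semigroup

$$\Gamma=\{J_w(p):\Phi_w(p)=p\}.$$

By part 2 of Lemma 1, some point $y$ is reached from $p$ with an open set of Jacobians. Appending one word from $y$ to $p$ shows that $\Gamma$ has nonempty interior. By Lemma 2, every word can be extended to a loop at $p$, which multiplies $k$-dimensional volumes by at most $e^{kLT}$. Hence (V) gives the hypothesis for $k<n$.

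For $k=n$, one needs some $g\in\Gamma$ with $\det g<1$; all determinants are positive. Suppose that $\det\ge1$ on $\Gamma$. Define

$$a(y)=\inf_w\det J_w(y),\qquad y\in\mathcal D,$$

where the empty word is included. This function is upper semicontinuous with values in $[0,1]$. For $y\in U$, any word starting at $y$ can be completed to a loop at $p$ by two words of duration at most $T$. Thus $a\ge e^{-2nLT}$ on $U$.

By definition, every word satisfies

$$a(y)\le a(\Phi_w(y))\det J_w(y). \tag{4}$$

The integral of the right side over $\mathcal D$ is $\int_{\Phi_w(\mathcal D)}a\le\int_{\mathcal D}a$. So (4) is an equality almost everywhere.

If $w$ is a loop at $p$, this gives $\det J_w(y)\le e^{2nLT}$ for almost all $y$ near $p$, and by continuity for $y=p$. The determinant is thus bounded on $\Gamma$, and taking powers yields $\det\equiv1$ on $\Gamma$. This is impossible for a set with nonempty interior. ∎

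### 3.2 Contraction Analysis for Pairs of States

Fix $p$ and $w_0$ as in Lemma 4. The basin

$$B=\{x:\Phi_{w_0}^k(x)\to p\}$$

is open. The next lemma is the central step, as it passes from individual timings to a common one. For finite automata, Trahtman (2009) observed that two maximal sets of pairwise unmergeable states that differ in one element yield a pair that always remains mergeable. Here, the rank condition produces such pairs along a whole path of timings.

**Lemma 5.** If (R) and (V) hold, then for all $x,y\in\mathcal D$ there is one word $v$ with $\Phi_v(x)\in B$ and $\Phi_v(y)\in B$.

*Proof.* Let $\mathcal N\subset\mathcal D^2$ be the set of pairs without such a word, and suppose that it is nonempty. It is symmetric, invariant and compact. By Lemma 2 it misses the diagonal.

Call $(y_1,\dots,y_r)$ a *clique* if $(y_i,y_j)\in\mathcal N$ for all $i\ne j$. The distances in a clique have a fixed positive lower bound, so there is a largest clique size $r\ge2$.

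Call $z,z'$ *twins* if there are $y_2,\dots,y_r$ such that both $(z,y_2,\dots,y_r)$ and $(z',y_2,\dots,y_r)$ are cliques. The set of twin pairs is compact, symmetric and invariant. It is disjoint from $\mathcal N$, since otherwise $(z,z',y_2,\dots,y_r)$ would be a larger clique.

*Step 1. The ends of a chain of twins do not form a pair in $\mathcal N$.*

Let $\mathcal X_m$ be the set of tuples $(z_0,\dots,z_m)$ in which consecutive points are twins and $(z_0,z_m)\in\mathcal N$. It is compact and invariant, and $\mathcal X_0=\emptyset$.

Suppose that $\mathcal X_m$, $m\geq1$, contains a tuple. Since $(z_0,z_1)\notin\mathcal N$, some word $v$ takes both $z_0$ and $z_1$ into $B$. Apply $vw_0^k$ to the tuple, and pass to a convergent subsequence as $k\to\infty$. The limit lies in $\mathcal X_m$, and its first two entries equal $p$. Deleting the first entry gives an element of $\mathcal X_{m-1}$. By induction, all $\mathcal X_m$ are empty.

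*Step 2. Some clique of size $r$ has all its pairs in the interior of $\mathcal N$.*

The interior is taken in $\mathbb R^{2n}$. It is invariant, because words act as open maps that preserve $\mathcal N$. By part 3 of Lemma 1, each pair in $\mathcal N$ can be steered into $\operatorname{int}\mathcal N$. Start with any clique of size $r$ and treat its pairs one after another, always applying the word to the whole clique.

*Step 3. Varying the timing.*

Let $(y_1,\dots,y_r)$ be the clique from Step 2. By (R), there are words $v_0,v_1$ of the same order with

$$\Phi_{v_0}(y_1)=\Phi_{v_1}(y_2). \tag{5}$$

Interpolate their timings linearly to obtain words $v_\lambda$, $\lambda\in[0,1]$, and put $y_j^\lambda=\Phi_{v_\lambda}(y_j)$. All pairs of $(y_1^\lambda,\dots,y_r^\lambda)$ lie in $\operatorname{int}\mathcal N$. For $\mu$ near $\lambda$, the tuple $(y_1^\mu,y_2^\lambda,\dots,y_r^\lambda)$ is therefore a clique, so $y_1^\mu$ and $y_1^\lambda$ are twins.

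Since $[0,1]$ is connected, a finite chain of twins joins $y_1^0$ to $y_1^1$. But (5) gives $(y_1^0,y_1^1)=(y_2^1,y_1^1)\in\mathcal N$, which contradicts Step 1. ∎

### 3.3 Contraction Analysis for the Domain $\mathcal D$

**Theorem 1.** Let the analytic system (1) satisfy Assumption 1 on the compact invariant set $\mathcal D$, and let any windows be prescribed. The following statements are equivalent.

**(a)** Some admissible signal makes (1) almost globally contracting.

**(b)** For every $\varepsilon>0$, some periodic admissible signal makes (1) uniformly contracting on a compact set $K\subseteq\mathcal D$ with $\operatorname{vol}(\mathcal D\setminus K)<\varepsilon$.

**(c)** There are a finite list of words and $\nu,\alpha,c>0$ such that the signal formed by independent uniform draws from the list satisfies

$$\mathbb E\|x_a(t)-x_b(t)\|^\nu\le\alpha e^{-ct}\|x_a(0)-x_b(0)\|^\nu$$

for all $x_a(0),x_b(0)\in\mathcal D$ and $t\ge0$.

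**(d)** Conditions (R) and (V) hold.

*Proof.* *Sufficiency of (d).* Apply Lemma 5 to the pairs $(p,y)$, $y\in\mathcal D$. By continuity and compactness, there are words $v_1,\dots,v_N$, compact sets $K_1,\dots,K_N$ covering $\mathcal D$, and an open ball $B_0$ around $p$ such that $\Phi_{v_i}(K_i\cup\overline{B_0})\subset B$.

On compact subsets of $B$, the iterates of $\Phi_{w_0}$ tend uniformly to $p$ and their Jacobians tend uniformly to zero. For large $k$, the *blocks* $u_i=v_iw_0^k$ thus satisfy

$$\Phi_{u_i}(K_i\cup\overline{B_0})\subset B_0,\qquad \|J_{u_i}\|<\tfrac12\ \text{ on }\overline{B_0}. \tag{6}$$

Let $T_u$ be the longest duration of a block, $\beta=2e^{LT_u}$ and $c_0=(\ln2)/T_u$. A block, or part of one, multiplies distances by at most $\beta/2$. A complete block keeps points of $B_0$ in $B_0$ and at least halves their distance. So, for any sequence of blocks, two trajectories that lie in $B_0$ after $j$ blocks satisfy

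$$\|x_a(t)-x_b(t)\|\le\beta^{j+1}e^{-c_0t}\|x_a(0)-x_b(0)\|\qquad\text{for all }t\ge0. \tag{7}$$

For (a), choose the blocks successively. Let $O_j$ be the relatively open set of initial states whose trajectories lie in $B_0$ after $j$ blocks. Of the remaining initial states, a fraction of at least $1/N$ by volume is currently in one of the sets $K_i$. Take $u_i$ as the next block. Then $O_j\subseteq O_{j+1}$ and

$$\operatorname{vol}(\mathcal D\setminus O_j)\le(1-1/N)^j\operatorname{vol}(\mathcal D). \tag{8}$$

Every compact subset of $O=\bigcup_jO_j$ lies in some $O_j$, so (7) proves (a).

For (b), repeat the first $j$ blocks periodically. Then (7) holds on $O_j$. For large $j$, this set contains a compact set of the required volume.

For (c), draw the blocks at random. Let $\kappa$ be the first number of blocks after which both trajectories lie in $B_0$. By (6), $\mathbb P(\kappa>j)\le2(1-1/N)^j$ for every pair of initial states. Choose $\nu>0$ with $\beta^\nu(1-1/N)<1$. Then $\mathbb E\beta^{\nu\kappa}$ is bounded independently of the pair, and (7) proves (c).

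*Necessity of (d).* Each of (a), (b), (c) implies the following property.

**(W)** For all open balls $U_1,U_2\subset\mathcal D$, there are $x_i\in U_i$ and words $w_k$ with $\|\Phi_{w_k}(x_1)-\Phi_{w_k}(x_2)\|\to0$ and $\|J_{w_k}(x_1)\|\to0$.

To see this under (a) or (b), let $P$ be the flow map of one fixed admissible activation of mode 1. Some admissible signal is uniformly contracting on a compact set $K$ that meets each of $U_1,U_2,P(U_1),P(U_2)$ in positive volume. At a density point of $K$, inequality (2) bounds the Jacobian of the flow by $\alpha e^{-ct}$.

If the signal starts with mode 1, take density points $x_i\in U_i$ of $K$. Otherwise prepend the fixed activation, and choose $x_i\in U_i$ so that the $P(x_i)$ are density points of $K$. Truncating the signal after activations of modes other than 1 gives the words $w_k$.

Under (c), take any $x_i\in U_i$. Fatou's lemma bounds the $\nu$-th moment of each column of the Jacobian at $x_1$ by $\alpha e^{-ct}$. Summing over integer times shows that the distance and the Jacobian tend to zero almost surely along these times. By the Lipschitz bound they do so along all times, which gives (W).

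Now let $x,y\in\mathcal D$. By Lemma 1, words of order $\mathbf q^*$ reach a ball $U_1$ from $x$ and a ball $U_2$ from $y$. Steering $x$ to $x_1$ and applying $w_k$ makes the whole Jacobian tend to zero, which gives (V).

Along a subsequence, $\Phi_{w_k}(x_1)$ and $\Phi_{w_k}(x_2)$ tend to one point $z\in\mathcal D$. For large $k$, both lie in the neighborhood $Z$ of Lemma 1, and words of order $\mathbf q^*$ take them to a common point. The two complete words have the same order, which gives (R). ∎

**Remark 1.** The construction uses finitely many blocks, and by (8) the uncaptured volume decays exponentially. The relations (6) survive small changes of the activation times and $C^1$-small changes of the modes. Hence (a)–(c) persist for all $C^1$-close modes that keep $\mathcal D$ invariant.

For free switching, the criterion often involves no Jacobian at all.

**Corollary 1.** Let Assumption 1 hold, and let the switching be free.

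1. Condition (R) holds if and only if $\mathcal D$ does not contain two disjoint nonempty compact sets that are forward invariant for all modes.
2. Condition (V) holds if, for one mode or one convex combination $\bar f$ of modes, the basins of the hyperbolic attracting equilibria and periodic orbits have a dense union in $\mathcal D$.

*Proof.* By inserting short activations, every composition of forward flows of the modes becomes a $C^1$ limit of maps $\Phi_w$. By the Lie–Trotter formula, so does the forward flow $\phi_t$ of $\bar f$.

*Part 1.* Two such sets clearly exclude (R). If there are none, the closures of the reachable sets of $x$ and $y$ share a point $z$. Steer both states into the neighborhood $Z$ of Lemma 1. The two orders are subsequences of a common repetition of $(1,\dots,M)$. Inserting sufficiently short activations makes the orders equal and keeps both endpoints in $Z$. Lemma 1 then gives (R).

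*Part 2.* By Lemma 1, any state can be steered to a point $y$ in one of the basins. If it is the basin of an equilibrium, the Jacobian of $\phi_t$ at $y$ tends to zero, and (V) follows.

Otherwise, let $\gamma$ be the periodic solution, $T_\gamma$ its period, and $\theta$ its asymptotic phase (Guckenheimer, 1975). By hyperbolicity, $\phi_{s+kT_\gamma}$ converges locally in $C^1$ on the basin to $\pi_s=\gamma(\theta(\cdot)+s)$ as $k\to\infty$.

For a short word $v$, the circle map $\psi_v=\theta\circ\Phi_v\circ\gamma$ has degree one, so $\psi_v'$ has mean one. Moreover,

$$\psi_v'(0)=d\theta\big(\Phi_v(\gamma(0))\big)\,J_v(\gamma(0))\,\dot\gamma(0).$$

By part 2 of Lemma 1, applied with short windows, this is not equal to one for all short $v$. Hence $0<\psi_v'(s_0)<1$ for some $v$ and $s_0$.

Choose $s,s'$ so that $G=\pi_s\circ\Phi_v$ fixes $\gamma(s_0)$ and $\pi_{s'}(y)=\gamma(s_0)$. The Jacobian of $G$ at $\gamma(s_0)$ has rank one and eigenvalue $\psi_v'(s_0)$. The maps $\Phi_v\circ G^m\circ\pi_{s'}$ are $C^1$ limits of maps $\Phi_w$ near $y$, and their Jacobians at $y$ tend to zero as $m\to\infty$. This gives (V). ∎

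**Remark 2.** Morse–Smale fields satisfy the hypothesis of part 2, and they are open and dense among fields pointing strictly into a disc (Peixoto, 1962). Together with Proposition 1, this settles the generic planar case. *For an open and dense set of analytic systems with inward-pointing modes on a disc, free switching can achieve almost global contraction if and only if there are no two disjoint nonempty compact invariant sets.*

### 3.4 Contraction Analysis for a Separating Family of Seminorms

A common infinitesimally invariant subspace other than $\{0\}$ and $\mathbb R^n$ violates (A1). For such systems, the preceding results apply to the quotients.

Let the modes be analytic on $\mathbb R^n$, and let $e_1,\dots,e_I$ span $\mathbb R^n$, so that the seminorms $|e_i^Tx|$ form a separating family. As in Baum et al. (2025), suppose that each kernel is invariant under the Jacobians of all modes at all points. Then $z_i=e_i^Tx$ obeys a scalar switched system on $\mathcal D_i=e_i^T\mathcal D$, called the $i$-th quotient.

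**Theorem 2.** In this setting, let $\mathcal D$ be connected, let each quotient satisfy Assumption 1, and let any windows be prescribed. Then some admissible signal makes (1) uniformly contracting on all of $\mathcal D$ if and only if each quotient, taken separately, satisfies (R). The signal can be chosen periodic.

*Proof.* A uniformly contracting signal, with mode 1 prepended if necessary, brings any two states of a quotient arbitrarily close. Condition (R) follows as at the end of the proof of Theorem 1.

Conversely, (V) is void in dimension one, so Lemma 5 applies to the endpoints of the interval $\mathcal D_i$. Scalar flows are increasing. Hence there are words that map all of $\mathcal D_i$ into arbitrarily small neighborhoods of one point. Steering that point to two different places gives two words with disjoint images of $\mathcal D_i$. Let $W$ be the finite set of these words for all $i$.

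Next, the splitting argument of Dubins and Freedman (1966) is used. Draw words independently and uniformly from $W$, and let $F_{k,i}$ be the flow of the $i$-th quotient along the first $k$ draws. Each $z\in\mathcal D_i$ lies outside the image of $\mathcal D_i$ under at least one word of $W$. Conditioning on the last draw gives, by induction,

$$\mathbb P\big(z\in F_{k,i}(\mathcal D_i)\big)\le(1-1/|W|)^k.$$

Integration over $z$ shows that the lengths of the intervals $F_{k,i}(\mathcal D_i)$ are almost surely summable in $k$, for all $i$ simultaneously. Fix such a sequence of draws.

The logarithms of the derivatives of the finitely many word maps are Lipschitz. By the chain rule and summability, $\max F_{k,i}'/\min F_{k,i}'$ on $\mathcal D_i$ is bounded in $k$. Since the lengths tend to zero, $\max F_{k,i}'\to0$.

Thus one word halves all the seminorms of differences in $\mathcal D$, and with them the norm $\max_i|e_i^Tx|$. Its periodic repetition gives (2) on $\mathcal D$. ∎

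**Remark 3.** Theorem 2 needs no balance between contraction and expansion rates. This fails for linear modes on $\mathbb R^n$. With $\operatorname{diag}(-1,10)$ and $\operatorname{diag}(10,-1)$, each coordinate can be contracted, but every signal expands area.

## 4. Examples

**Two oscillators.** With $z=x+\mathrm iy$, consider on $\mathcal D=\{|z|\le2\}$ the modes

$$f_{1,2}(z)=g(z)\pm b,\qquad g(z)=(1+\mathrm i\omega)z-|z|^2z,\qquad \omega\neq0,\quad 0<b<\tfrac38.$$

Both point inwards on $|z|=2$. On $|z|=\frac12$, both satisfy $\frac{d}{dt}|z|\ge\frac38-b>0$. The image of $\mathcal D$ therefore always contains the disc $|z|\le\frac12$. So no mode, convex combination or signal is uniformly contracting on $\mathcal D$, and no criterion for that property can apply.

The algebra $\mathcal L$ contains $g$, $\partial_x$ and

$$E=-\tfrac12\operatorname{ad}_{\partial_x}^2g=3x\partial_x+y\partial_y.$$

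The operator $\operatorname{ad}_E$ is diagonal on monomial fields, so $\mathcal L$ contains each eigencomponent of $g$. The component with eigenvalue zero is $x\partial_x+y\partial_y$. Bracketing with this field separates the linear and cubic parts of $g$. Then $\operatorname{ad}_E$ separates $x\partial_y$ from $y\partial_x$. Hence $\mathcal L$ contains all affine fields, and Assumption 1 holds.

The mean $g$ of the two modes has the hyperbolic attracting cycle $|z|=1$, which attracts every $z\ne0$. Every nonempty compact set invariant under both modes is invariant under $g$ and contains a nonzero point, so it contains this cycle. By Corollary 1 and Theorem 1, free switching achieves almost global contraction. By Remark 1, both this conclusion and the failure of uniform contraction persist for nearby systems.

For small $b$, the switching can even be arbitrarily slow. Take the windows $(\tau,\infty)$ with any $\tau$. Mode 1 has a hyperbolic cycle $\gamma$ that attracts everything except a source near $0$.

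- For (R), steer both states off the source, and run mode 1 for individual long times until both are near $\gamma(0)$. Then apply one fixed activation of mode 2 and use Lemma 1.
- For (V), the annulus $\frac12\le|z|\le2$ is invariant under both modes and lies in the basin of $\gamma$. So $\psi_v$ has degree one for every word. The proof of Corollary 1 applies, because the long runs of mode 1 can be absorbed into the first activation of $v$.

**The rank conditions cannot be omitted.** Take $f_{1,2}=g(z)\pm b\bar z$ with $0<\omega<b<\frac34$, the invariant annulus $\mathcal D=\{\frac12\le|z|\le2\}$, and free switching. The same computation with $E=x\partial_x-y\partial_y$ shows that $\mathcal L$ contains all linear fields, so part 1 of Lemma 1 holds. Every nonempty compact invariant set again contains the unit circle.

In polar coordinates, mode 1 reads

$$\dot\vartheta=\omega-b\sin2\vartheta,\qquad \dot r=r(1+b\cos2\vartheta-r^2).$$

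It has two hyperbolic stable equilibria whose basins have a dense union. The proof of Corollary 1 gives (R) and (V). However, the modes are odd, so the trajectories from $z$ and $-z$ stay at distance at least one. Statements (a)–(c) all fail.

**Condition (V) cannot be omitted.** Near a uniformly hyperbolic chaotic attractor of a field $f$, there is an invariant expanding cone field. It persists under all time-dependent perturbations that are small in $C^1$. Choose analytic modes close to $f$ that satisfy the rank conditions, and let $\mathcal D$ be a minimal compact invariant subset of a small trapping neighborhood. For free switching, (R) holds by Corollary 1, while (V) fails for vectors in the cone.

## 5. Conclusion

For analytic modes that satisfy generic rank conditions on a compact invariant domain, the existence of an almost globally contracting signal has been characterized for all prescribed dwell and leave time windows. The criterion concerns single trajectories and their linearizations, and it requires neither a contracting mode nor invariant subspaces. For generic inward-pointing systems on a disc under free switching, two disjoint invariant sets are the only obstruction. For separating families of invariant rank-one seminorms, the reachability condition in each quotient replaces the balance of rates, under the assumptions of Theorem 2.

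The number and length of the blocks come from compactness, and no bounds on them are given. A characterization of uniform contraction on the entire domain for general modes also remains open.
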